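# An Approximate Eckart–Young Theorem with Application to Multivariable System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-order system identification asks for a linear state-space model with few states that reproduces a measured output to a given tolerance. Nuclear norm heuristics for this problem come with no worst-case bound on the order they return. In this paper, we construct from the input alone an isometry that takes outputs to block matrices. Under this isometry, model order and matrix rank agree up to logarithmic factors and a small error, so the problem reduces to a truncated singular value decomposition. Suppose that a record of length $N$, scaled to unit norm, is fitted within $\epsilon$ by a model of order $n$ whose gain at the DFT frequencies is at most $K$. We compute, in polynomial time in exact arithmetic, a model of order $O(n\log^2N\log(NK/\eta))$ with misfit at most $\epsilon+\eta$. The data are arbitrary, and the factor does not depend on the numbers of inputs and outputs. Stability is neither assumed nor guaranteed. Under white Gaussian output noise and a bound on the gain and the output, the reweighted nuclear norm heuristic, run in the new coordinates, also recovers the noise-free output at the minimax rate up to logarithmic factors.**

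## I. Introduction

### A. Background

Suppose we are given inputs $u(t)\in\mathbb R^m$ and measured outputs $y_{\rm meas}(t)\in\mathbb R^p$ for $t=0,\dots,N-1$, where $m,p\ge1$ and $N\ge2$. A *model of order $n$* is a system

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$

together with an initial state $x(0)\in\mathbb R^n$. Low-order identification is the problem

$$\begin{array}{ll}\text{minimize}& n\\ \text{subject to}&\|y-y_{\rm meas}\|\le\epsilon.\end{array}\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm of all the entries of a vector, matrix or signal, and $\|\cdot\|_{\rm op}$ is the spectral norm.

Liu and Vandenberghe [18] replace the order by the nuclear norm of $H_r(y)U^\perp$, a block Hankel matrix of outputs with the inputs projected out. Mohan and Fazel [19] reweight this norm following the log-det heuristic [8]. On a benchmark data set, reweighting lowers the order from six to four. Neither paper bounds the order obtained in terms of the optimal value of (2).

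The obstacle is the Hankel structure. For an unstructured matrix, the Eckart–Young theorem gives the least rank at any tolerance. A truncated singular value decomposition (SVD) of $H_r(y)U^\perp$, however, need not correspond to any output.

### B. Summary of results

We replace $H_r(y)U^\perp$ by a matrix $\Psi(y)$ that can be truncated freely.

Let $\Omega$ be the set of $N$th roots of unity, and let $G(z)=D+C(zI-A)^{-1}B$. Define the *gain* of a model as

$$\Big(\frac1N\sum_{\omega\in\Omega}\|G(\omega)\|^2\Big)^{1/2},$$

or as $\infty$ if $A$ has an eigenvalue in $\Omega$. A stable model has gain at most $\sqrt{\min(m,p)}\,\|G\|_{H^\infty}$. Unstable models are allowed as well. We scale the input so that $\|u\|\le1$, and assume nothing else about it.

Theorem II.3 shows that, for models of bounded gain, the order of $y$ and the rank of $\Psi(y)$ control each other up to logarithmic factors and a small error. It has two consequences.

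First, (2) has a polylogarithmic approximation algorithm (Theorem IV.1). If $\|y_{\rm meas}\|\le1$ and some model of order $n$ and gain at most $K$ is feasible, we find a model of order
$$O\big(n\log^2N\,\log(NK/\eta)\big)$$
with misfit at most $\epsilon+\eta$. All constants implied by $O(\cdot)$ in this paper are absolute. In particular, they do not depend on $m$ or $p$.

Second, suppose the data come from a model of order $n$, with gain and output norm at most $K$, observed in white Gaussian noise of variance $\sigma^2$. Then every iterate of the reweighted heuristic, applied to $\Psi(y_{\rm meas})$, gives with high probability a model whose total squared output error is
$$O\Big(\sigma^2\big[mp+n\,(p+m\log(NK/\sigma))\log N\big]\Big)$$
and whose order is $n$ times a polylogarithmic factor (Theorem IV.2). Up to logarithms, this error is $\sigma^2$ times the number of parameters of the model.

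The results have some limits. The returned model may be unstable, as (2) permits. Errors are measured on the given record. Running times refer to exact arithmetic with the SVD as a primitive. We make no claim about the heuristic applied to $H_r(y)U^\perp$ itself.

### C. Related work

For a known stable system and the Hankel norm, the theory of Adamjan, Arov and Krein gives an exact analogue of the Eckart–Young theorem [1], [9]. For finite data and least squares error, available methods include local optimization [13], relaxations with verifiable tightness conditions [10], and exact solutions in rank one [17]. Guarantees with enlarged order are known for positive semidefinite Hankel matrices [16] and for sums of sinusoids [5]. Both settings are scalar and have no input. We know of no earlier polynomial-time method for the multivariable problem (2), with arbitrary data, that has a polylogarithmic guarantee on the order.

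Statistical analyses of identification typically assume a stability margin or random inputs [3], [24], [25]. Spectral filtering [11], [12] allows arbitrary inputs. It gives regret bounds for causal prediction, which we do not, but it does not address the minimal order. For scalar signals without input, Ostrovskii [21] attains a near-minimax rate with a tractable estimator and no amplitude bound. Theorem IV.2 treats arbitrary inputs and many outputs, and returns a model of controlled order.

Several of our ingredients are classical. The transform is a version of Alpert's multiwavelets [2], orthogonalized with respect to the input. The connection between scalar rational functions and piecewise polynomials is well known [22], and we use Newman's construction [20] to pass from the latter to the former. Powers of a box filter are a standard tool in sparse Fourier algorithms [15]. The thresholding argument in Section IV-B is of the kind used in reduced-rank regression [4].

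Scalar approximation results, applied to one output at a time, lose a factor $p$ in the order. The main new step, Lemma II.4, avoids this loss.

## II. Model order as a matrix rank

### A. Models in the frequency domain

For $\omega\in\Omega$ let $\hat y(\omega)=N^{-1/2}\sum_ty(t)\omega^{-t}$, and define
$$v(\omega)=\begin{bmatrix}\hat u(\omega)\\ \omega\end{bmatrix}\in\mathbb C^{m+1}.$$
Note that $\|\hat u(\omega)\|\le1$ and $\|v(\omega)\|^2\le2$. The last entry of $v$ accounts for the initial state, as in [23].

**Lemma II.1.** *Let $A,B,C,D$ be complex matrices, where $A$ has no eigenvalue in $\Omega$. A signal $y$ is the output of (1) for some initial state if and only if there is a vector $b$ such that $\hat y=Fv$ on $\Omega$, where*
$$F(z)=[\,D\ \ 0\,]+C(zI-A)^{-1}[\,B\ \ b\,].\tag{3}$$

*Proof:* Transforming (1) gives $(\omega I-A)\hat x=B\hat u+\omega b$ with $b=(x(0)-x(N))/\sqrt N$. Conversely, given $b$, define $\hat x$ by this equation. Then
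$$x(t+1)-Ax(t)-Bu(t)=N^{-1/2}\,b\sum_{\omega\in\Omega}\omega^{t+1}=0$$
for $0\le t\le N-2$, and $Cx+Du$ has transform $Fv$. ∎

### B. The transform

Fix an accuracy parameter $0<\gamma\le1$, and set
$$L=\lceil\log_2N\rceil,\qquad d=\lceil2\log_2(3N/\gamma)\rceil,\qquad\text{so that}\quad 2^{-d}\le\frac{\gamma^2}{9N^2}.\tag{4}$$

Let $\mathcal H$ be the space of functions $f:\Omega\to\mathbb C^{1\times(m+1)}$. Write $f'$ for the first $m$ entries of $f$, and put
$$\|f\|_{\rm rms}^2=\frac1N\sum_\omega\|f(\omega)\|^2,\qquad \|f\|_u^2=\sum_\omega|f(\omega)v(\omega)|^2+\gamma^2\|f'\|_{\rm rms}^2 .$$
For functions with $p$ rows, we sum these squares over the rows. Since $\|f(\omega)\|\le\|f(\omega)v(\omega)\|+2\|f'(\omega)\|$, we have
$$\|f\|_u\le2\sqrt N\|f\|_{\rm rms},\qquad \|f\|_{\rm rms}\le\|fv\|_{\rm rms}+2\|f'\|_{\rm rms}\le\frac3\gamma\|f\|_u.\tag{5}$$
Orthogonality in $\mathcal H$ always refers to the inner product of $\|\cdot\|_u$.

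For $0\le j\le L$, the *arcs of level $j$* are the sets
$$\{e^{2\pi\mathrm ik/N}:\ a2^{-j}\le k/N<(a+1)2^{-j}\},\qquad a=0,\dots,2^j-1.$$
Let $\mathcal V_0\subset\mathcal H$ consist of the constant rows with last entry zero. For $j\ge1$, let $\mathcal V_j$ consist of the functions that agree on each arc of level $j$ with a row of polynomials of degree less than $d$. An arc of level $L$ has at most one point, so
$$\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V_L=\mathcal H.$$

For an arc $J$ of level $j<L$, let $\mathcal W_J$ be the space of functions in $\mathcal V_{j+1}$ that are supported on $J$ and orthogonal to $\mathcal V_j$. Functions with disjoint supports are orthogonal, whatever the input is. Hence
$$\mathcal H=\mathcal V_0\oplus\bigoplus_J\mathcal W_J,\qquad\dim\mathcal W_J\le2(m+1)d,\tag{6}$$
where $J$ runs over the arcs of levels $0,\dots,L-1$.

Choose an orthonormal basis of each summand. Expanding the rows of a function $F\in\mathcal H^p$ in these bases gives a family of coefficient matrices $\mathcal C(F)=X=(X_0,(X_J)_J)$, each with $p$ rows. The map $\mathcal C$ is unitary.

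**Definition II.2.** *The transform of a signal $y$ is $\Psi(y)=\mathcal C(F_y)$, where $F_y(\omega)=[\,0\ \ \omega^{-1}\hat y(\omega)\,]$. The rank of a family $X$ is $\operatorname{rank}X=\sum_J\operatorname{rank}X_J$.*

Thus $\operatorname{rank}X$ is the rank of the block diagonal matrix formed by the $X_J$. The block $X_0$ is not counted, because it represents a direct feedthrough term.

The inner product of $F_y$ with any $F\in\mathcal H^p$ equals that of $\hat y$ with $Fv$. Therefore $\Psi$ is a linear isometry, and
$$\Psi^*(\mathcal C(F))\text{ is the signal with Fourier transform }Fv.\tag{7}$$

**Theorem II.3.** *Let $\|u\|\le1$ and $0<\gamma\le1$.*

*(a) If $y$ is the output of a model of order $n$ and gain $g<\infty$, then there is a family $X$ with*
$$\operatorname{rank}X\le2048\,nL,\qquad\|X-\Psi(y)\|\le\gamma(2g+\|y\|).$$

*(b) From any family $X$, one can construct a real model of order at most $80\,dL\operatorname{rank}X$ whose output $\tilde y$ satisfies*
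$$\|\tilde y-\operatorname{Re}\Psi^*(X)\|\le\gamma\|X\|.$$

### C. From low order to low rank

The next lemma says that, at every scale, a transfer matrix of order $n$ is nearly piecewise polynomial once $O(n)$ directions are removed. This count is the total over all arcs and all outputs.

**Lemma II.4.** *Let $F$ have the form (3), where $A$ is $n\times n$ and has no eigenvalue in $\Omega$. For each level $0\le j<L$ we can write $F=P+V+R$ on $\Omega$, where*

1. *the rows of $P$ lie in $\mathcal V_j$;*
2. *the rows of $V$, as functions restricted to an arc $J$ of level $j$, span a space of dimension at most $k_J$, and $\sum_Jk_J\le2048\,n$;*
3. *$\|R(\omega)\|\le2\sqrt N\,2^{-d}\|F\|_{\rm rms}$ for all $\omega\in\Omega$.*

*Proof:* If $j\le7$, take $P=[\,D\ \ 0\,]$, $R=0$ and $k_J=n$.

Now let $j\ge8$ and $T=2^j/128$. The arcs of level $j$ lie in $2^j$ equal sectors. Let $\zeta$ range over the midpoints of these sectors on the unit circle, and define
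$$\varphi_\zeta(z)=\frac1T\sum_{a=0}^{T-1}(z/\zeta)^a .$$
We first show that multiplying by $\varphi_\zeta^d$ removes all but a few directions of the impulse response. We then divide by $\varphi_\zeta^d$ near $\zeta$.

*Step 1: the impulse response.* On $\Omega$ we have
$$(\omega I-A)^{-1}=(I-A^N)^{-1}\sum_{t=1}^NA^{t-1}\omega^{-t}.$$
Hence $F(\omega)=\sum_{t=0}^{N-1}F_t\,\omega^{-t}$, where $\sum_t\|F_t\|^2=\|F\|^2_{\rm rms}$ and
$$F_t=C(I-A^N)^{-1}A^{t-1}[\,B\ \ b\,],\qquad1\le t\le N-1.$$
Define the spaces of sequences
$$\mathcal T_\ell=\{(x^TA^{t-1}[\,B\ \ b\,])_{t=1}^\ell:\ x\in\mathbb C^n\},$$
with the Euclidean norm of the sequence, and let $\mathcal T_\ell=\{0\}$ for $\ell\le0$. Each has dimension at most $n$. Each of the $p$ rows of $(F_t)_{t=1}^{N-1}$ lies in $\mathcal T_{N-1}$.

*Step 2: counting directions.* The filter
$$(\Phi_\zeta f)_t=\frac1T\sum_{a=0}^{T-1}\zeta^{-a}f_{t+a}$$
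maps $\mathcal T_\ell$ into $\mathcal T_{\ell-T+1}$. These spaces do not depend on $\zeta$. The $2^j\ge T$ points $\zeta$ are equally spaced, so
$$\sum_\zeta\|\Phi_\zeta f\|^2=\frac{2^j}{T^2}\sum_t\sum_{a=0}^{T-1}\|f_{t+a}\|^2\le128\|f\|^2 .$$
Summing over an orthonormal basis of $\mathcal T_\ell$ gives the Frobenius norm bound
$$\sum_\zeta\big\|\Phi_\zeta|_{\mathcal T_\ell}\big\|^2\le128\,n\quad\text{for every }\ell.\tag{8}$$

By Horn's inequality, the singular values of a product are weakly log-majorized by the products of the singular values of its factors [14, Sec. 3.3]. With the inequality of arithmetic and geometric means, this gives
$$\sum_i\sigma_i(M_1\cdots M_d)^{2/d}\le\sum_i\prod_{k=1}^d\sigma_i(M_k)^{2/d}\le\frac1d\sum_{k=1}^d\|M_k\|^2 .$$
Apply this to the $d$ factors of $\Phi_\zeta^d|_{\mathcal T_{N-1}}$, and use (8):
$$\sum_\zeta\sum_i\sigma_i\big(\Phi_\zeta^d|_{\mathcal T_{N-1}}\big)^{2/d}\le128\,n.\tag{9}$$
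For the arc $J$ belonging to $\zeta$, let $k_J$ be the number of these singular values that exceed $4^{-d}$. Each contributes more than $1/16$ to (9). Thus $\sum_Jk_J\le2048\,n$.

*Step 3: the filtered function.* Expand $\varphi_\zeta^dF$ on $\Omega$ in the powers $\omega^{-t}$, with $t$ taken modulo $N$. For $1\le t\le N-1-d(T-1)$, the coefficients are obtained by applying $\Phi^d_\zeta$ to the rows of $(F_t)_{t=1}^{N-1}$. The remaining terms form a matrix polynomial $P_\zeta(\omega)$ of degree at most $\min\{d(T-1),N-1\}$.

Splitting $\Phi_\zeta^d|_{\mathcal T_{N-1}}$ after its first $k_J$ singular values therefore gives
$$\varphi_\zeta^dF=P_\zeta+V_\zeta+R_\zeta\quad\text{on }\Omega.\tag{10}$$
Here the rows of $V_\zeta$ span a space of dimension at most $k_J$, and $\|R_\zeta\|_{\rm rms}\le4^{-d}\|F\|_{\rm rms}$. Since $|\varphi_\zeta|\le1$ on $\Omega$, the coefficients of $P_\zeta$ have Euclidean norm at most $\|F\|_{\rm rms}$.

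*Step 4: removing the filter.* Consider the disk $|z-\zeta|\le1/(2T)$. There $|(z/\zeta)^a-1|\le e^{a/(2T)}-1\le a/T$ for $0\le a<T$, so $|\varphi_\zeta(z)|\ge1/2$. Thus $P_\zeta/\varphi_\zeta^d$ is analytic on the disk, and its norm is at most
$$2^de^{d/2}\sqrt N\|F\|_{\rm rms}\le4^d\sqrt N\|F\|_{\rm rms}.$$

Points of $J$ are within $\pi/(128T)$ of $\zeta$, which is less than $1/16$ of the radius. On $J$, let $P$ be the Taylor polynomial of $P_\zeta/\varphi_\zeta^d$ at $\zeta$ of degree $d-1$. By Cauchy's estimates, its error on $J$ is at most
$$\tfrac{16}{15}\,4^{-d}\sqrt N\|F\|_{\rm rms}\le2^{-d}\sqrt N\|F\|_{\rm rms}.$$
The term $R_\zeta/\varphi_\zeta^d$ also has norm at most $2^{-d}\sqrt N\|F\|_{\rm rms}$ at each point of $J$. Dividing (10) by $\varphi_\zeta^d$ and setting $V=V_\zeta/\varphi_\zeta^d$ on $J$ completes the proof. ∎

*Proof of Theorem II.3(a):* Take $F$ from Lemma II.1. Since $Fv=F_yv=\hat y$, we have $\|F-F_y\|_u=\gamma g$. By (5), $\|F\|_{\rm rms}\le\|y\|+2g$.

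Set $X_0=\mathcal C(F)_0$. For each level $j<L$, apply Lemma II.4 and set $X_J=\mathcal C(V)_J$ for the arcs $J$ of that level. Since $\mathcal W_J$ is supported on $J$, we have $\operatorname{rank}X_J\le k_J$. Summing over the levels gives the rank bound.

The rows of $P$ are orthogonal to $\mathcal W_J$, so $\mathcal C(F)_J-X_J=\mathcal C(R)_J$. By (5), the error on one level is at most $\|R\|_u\le4N2^{-d}\|F\|_{\rm rms}$. By (4),
$$\|\mathcal C(F)-X\|\le4N\sqrt L\,2^{-d}(\|y\|+2g)\le\frac\gamma2(\|y\|+2g).$$
Adding $\|\mathcal C(F)-\Psi(y)\|=\gamma g$ gives the claim. ∎

### D. From low rank to low order

**Lemma II.5.** *Let $J$ be a nonempty arc of level at least one, and let $f$ be a row of polynomials of degree less than $d$. There is a strictly proper rational row $\tilde f$ such that*
$$\max_{\omega\in\Omega}\|\tilde f(\omega)-\mathbf 1_J(\omega)f(\omega)\|\le2^{-d}\max_{\omega\in J}\|f(\omega)\|.$$
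*Its entries have a common denominator of degree at most $20\,dL$ with no zero on the unit circle.*

*Proof:* Normalize $\max_J\|f\|=1$. Let $J$ have $\ell$ points, let $\zeta$ be their angular midpoint, and put $h=\pi\ell/N$ and $\varrho=|z-\zeta|/h$. Then $\varrho\le1$ on $J$.

We first bound the growth of $f$. Let $q=\min(d,\ell)$. By interpolating on $J$, we may assume $\deg f<q$. Choose points $\xi_0,\dots,\xi_{q-1}$ of $J$ with index spacing $\lfloor\ell/q\rfloor$. The arc spans less than a half circle, so $|\xi_a-\xi_b|\ge h|a-b|/(2q)$. Lagrange's formula gives
$$\|f(z)\|\le\sum_{a=0}^{q-1}\frac{(2q(1+\varrho))^{q-1}}{a!\,(q-1-a)!}\le\big(4e(1+\varrho)\big)^d.\tag{11}$$

On the unit circle, $\varrho^2$ equals the rational function $-(z-\zeta)^2/(z\zeta h^2)$. Using this expression, define
$$\psi(z)=\frac1{1+(\varrho^2/4)^{2d}}.$$
Then $0\le1-\psi\le16^{-d}$ on $J$. Since $1+\varrho\le3\max(1,\varrho/2)$, (11) gives $\|\psi f\|\le(12e)^d\le33^d$ on the whole circle.

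Next we cut off outside $J$. The function $s(z)=\frac12(z/\zeta+\zeta/z)-\cos h$ is real on the circle, positive on $J$, and negative on $\Omega\setminus J$. Every point of $\Omega$ is at angular distance at least $\pi/N$ from its zeros. Hence
$$2/N^2\le2\sin^2(\pi/2N)\le|s|\le2\quad\text{on }\Omega.$$
Following [20], put
$$w(s)=\prod_{a=0}^{2L-1}\frac{2^{1-a}-s}{2^{1-a}+s},\qquad\chi(z)=\frac1{1+w(s(z))^{4d}}.$$
For $s\in[2/N^2,2]$, all factors of $w$ have modulus at most $1$, and one has modulus at most $1/3$. Also $w(-s)=1/w(s)$. Therefore $0\le\chi\le1$ and $|\chi-\mathbf 1_J|\le81^{-d}$ on $\Omega$.

Set $\tilde f=\chi\psi f$. The error is at most $16^{-d}+81^{-d}$ on $J$ and at most $(33/81)^d$ elsewhere on $\Omega$. Both are at most $2^{-d}$.

The denominators of $\chi$ and $\psi$ have degrees $16dL$ and $4d$, and neither vanishes on the circle. Finally, $\chi(\infty)=1/2$ and $\psi$ vanishes to order $2d$ at infinity, so $\tilde f$ is strictly proper. ∎

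*Proof of Theorem II.3(b):* Let $\rho=\operatorname{rank}X$. Any real signal of length $N$ is the free response of a shift register with $N$ states, so we may assume $\rho\le N$.

Taking the SVD of each $X_J$, write
$$F=\mathcal C^{-1}(X)=[\,D\ \ 0\,]+\sum_{i=1}^\rho s_ic_if_i .$$
Here $c_i\in\mathbb C^p$ is a unit column, $f_i$ is a unit vector of some $\mathcal W_J$, and $\sum_is_i\le\sqrt N\|X\|$. By (5), $\|f_i(\omega)\|\le3\sqrt N/\gamma$.

Each $f_i$ is a sum of at most two polynomial pieces, supported on arcs of level at least one. Replace each piece by its approximation from Lemma II.5, and call the resulting function $\tilde F$. Then
$$\|\tilde F(\omega)-F(\omega)\|\le6N2^{-d}\gamma^{-1}\|X\|\quad\text{on }\Omega.$$
By (7) and (4), the signal with transform $\tilde Fv$ differs from $\Psi^*(X)$ by at most
$$\sqrt{2N}\cdot6N2^{-d}\gamma^{-1}\|X\|\le\gamma\|X\|.$$

A strictly proper row with a common denominator of degree $k$ has a realization in observer form with $k$ states, for any number of inputs. Multiplying it by a column $c_i$ adds no states. Thus $\tilde F$ has the form (3), with at most $40dL\rho$ complex states and no eigenvalue in $\Omega$. Lemma II.1 supplies the initial state.

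Since $u$ is real, the real part of the output is generated by a real model with state $(\operatorname{Re}x,\operatorname{Im}x)$. This doubles the order and does not increase the error. ∎

## III. Reweighted nuclear norm heuristic in the new coordinates

Let $S=\Psi(y_{\rm meas})$ and $\lambda,\delta>0$. With the family $X$ as the variable, the regularized reweighted nuclear norm heuristic of [19] becomes
$$X^{k+1}=\arg\min_X\ \frac\lambda2\|X-S\|^2+\sum_J\|W_{1,J}^kX_JW_{2,J}^k\|_*.\tag{12}$$
We start from weights equal to $\delta^{-1/2}I$. In each block, given the reduced SVD $W_1^kX_J^{k+1}W_2^k=U\Sigma V^*$, the new weights are
$$\begin{aligned}W_1^{k+1}&=\big((W_1^k)^{-1}U\Sigma U^*(W_1^k)^{-1}+\delta I\big)^{-1/2},\\ W_2^{k+1}&=\big((W_2^k)^{-1}V\Sigma V^*(W_2^k)^{-1}+\delta I\big)^{-1/2}.\end{aligned}\tag{13}$$
No structural constraint remains, so the iteration can be solved explicitly.

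**Proposition III.1.** *Let $\tau=1/(\lambda\delta)$. For every $k\ge1$, we have $X_0^k=S_0$ and $\|X_J^k-S_J\|_{\rm op}\le\tau$. The rank of $X_J^k$ is the number of singular values of $S_J$ that exceed $\tau$.*

*Proof:* The blocks decouple, and $X_0$ is not penalized. By unitary invariance, assume $S_J$ is diagonal with entries $s_i\ge0$.

Suppose both weights are diagonal with entries $(x_i^k+\delta)^{-1/2}$. This holds for $k=0$ with $x_i^0=0$. Replacing $X_J$ by its diagonal part increases neither term of (12). The unique minimizer is therefore diagonal, with entries
$$x_i^{k+1}=\Big(s_i-\frac{\tau\delta}{x_i^k+\delta}\Big)_+.\tag{14}$$
By (13), the new weights have the same form, with $x_i^{k+1}=0$ for the surplus indices of a rectangular block.

If $s_i\le\tau$, then $x_i^k=0$ for all $k$. Otherwise $0<s_i-\tau\le x_i^k\le s_i$ for $k\ge1$. ∎

In these coordinates, the rank depends on $\lambda$ and $\delta$ only through their product. This is consistent with the observation in [19] that larger $\lambda$ calls for smaller $\delta$. As $\delta\to0$ with $\tau$ fixed, the second iterate tends to the truncated SVD of $S$.

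## IV. Application to system identification

### A. Arbitrary data

Given a tolerance $\epsilon$, a gain bound $K$ and a slack $\eta$, we proceed as follows.

1) Set $\gamma=\eta/(5K)$, and compute $S=\Psi(y_{\rm meas})$ and the SVD of each block $S_J$.

2) Pool the singular values of all the $S_J$. Set as many of the smallest ones to zero as possible, subject to $\|X-S\|\le\epsilon+4\gamma K$ for the resulting family $X$. Keep $X_0=S_0$.

3) Return the model constructed from $X$ in Theorem II.3(b).

**Theorem IV.1.** *Let $\|u\|\le1$, $\|y_{\rm meas}\|\le1$, $0\le\epsilon\le1$, $0<\eta\le1$ and $K\ge1$. The algorithm returns a real model whose output satisfies*
$$\|\tilde y-y_{\rm meas}\|\le\epsilon+\eta .$$
*If some model of order $n$ and gain at most $K$ has misfit at most $\epsilon$, then the returned model has order*
$$O\big(n\log^2N\,\log(NK/\eta)\big).$$
*The number of arithmetic operations and SVDs is polynomial in $N$, $m$, $p$ and $\log(K/\eta)$.*

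*Proof:* Since $\Psi$ is an isometry and $y_{\rm meas}$ is real,
$$\|\operatorname{Re}\Psi^*(X)-y_{\rm meas}\|\le\|X-S\|\le\epsilon+4\gamma K.$$
Step 3 adds an error of at most $\gamma\|X\|\le\gamma$. This proves the first claim.

The output $y$ of the competing model has $\|y\|\le2$. By Theorem II.3(a), some family of rank at most $2048nL$ is within $\gamma(2K+2)\le4\gamma K$ of $\Psi(y)$, and hence within $\epsilon+4\gamma K$ of $S$. By the Eckart–Young theorem [7], step 2 produces a family of least rank within this distance. So $\operatorname{rank}X\le2048nL$, and the order is at most $80\cdot2048\,ndL^2$.

The operations are counted in the Appendix. ∎

The algorithm does not need to know $n$.

### B. Noisy data

When the misfit is caused by noise, the quantity of interest is the distance to the noise-free output.

**Theorem IV.2.** *Fix an input with $\|u\|\le1$, and let $0<\sigma\le K$. Suppose that*
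$$y_{\rm meas}=y+w+\xi,$$
*where $y$ is the output of a model of order $n\ge1$ and gain at most $K$, with $\|y\|\le K$. The entries of $\xi$ are independent $\mathcal N(0,\sigma^2)$ variables, and $w$ is an arbitrary disturbance. Set*
$$\gamma=\sigma/K,\qquad\frac1{\lambda\delta}=\tau=8\sigma\sqrt{p+(m+1)d}.$$
*Then, with probability at least $1-1/N$, the following holds for every $k\ge1$. The model constructed from the iterate $X^k$ of (12) has order $O\big(dL(nL+\|w\|^2/\tau^2)\big)$, and its output satisfies*
$$\|\tilde y-y\|^2=O\Big(\|w\|^2+\sigma^2\big[mp+n(p+md)L\big]\Big).\tag{15}$$
*Here $L=O(\log N)$ and $d=O(\log(NK/\sigma))$.*

*Proof:* We first bound the transformed noise $\Xi=\Psi(\xi)$. View $\xi$ as a $p\times N$ matrix. Since $\Psi$ is an isometry that acts on each row separately, $\Xi_J=\xi Q_J$ for a fixed matrix with $\|Q_J\|_{\rm op}\le1$. By (6), the real and imaginary parts of the columns of $Q_J$ span at most $4(m+1)d$ real dimensions.

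The spectral norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [6]. By Gaussian concentration, the same probability bounds the event $\|\Xi_0\|>\sigma(\sqrt{mp}+t)$. Take $t^2=4\ln(2N)\le2d$. There are at most $2N$ blocks, so with probability at least $1-1/N$,
$$\max_J\|\Xi_J\|_{\rm op}\le\tau/2,\qquad\|\Xi_0\|\le\sigma\sqrt{mp}+\tau.\tag{16}$$

Assume (16), and write $X=X^k$. Theorem II.3(a) gives a family $X^\circ$ of rank at most $\rho=2048nL$ with $\|X^\circ-\Psi(y)\|\le3\sigma$. Thus
$$S=X^\circ+E+\Xi,\qquad\|E\|\le\beta:=3\sigma+\|w\|.$$

Consider first the blocks indexed by arcs, as one block diagonal matrix. Weyl's inequality gives $\sigma_{\rho+i}(S)\le\tau/2+\sigma_i(E)$. By Proposition III.1,
$$\operatorname{rank}X\le\rho+4\beta^2/\tau^2 .$$
With Theorem II.3(b), this proves the bound on the order.

On the same blocks, $X-X^\circ=(X-S+\Xi)+E$ has rank at most $2\rho+4\beta^2/\tau^2$, and $\|X-S+\Xi\|_{\rm op}\le3\tau/2$. Projecting onto the range of $X-X^\circ$ shows that its Frobenius norm is at most
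$$\tfrac32\tau\sqrt{2\rho+4\beta^2/\tau^2}+\beta\le3\tau\sqrt\rho+4\beta .$$

On the remaining block, $X_0-X^\circ_0=E_0+\Xi_0$. Combining these bounds with (16),
$$\|X-\Psi(y)\|^2=O\big(\|w\|^2+\sigma^2mp+\tau^2\rho\big).$$
Finally, Theorem II.3(b) and $\gamma\|y\|\le\sigma$ give
$$\|\tilde y-y\|\le\|X-\Psi(y)\|+\gamma\|X\|\le2\|X-\Psi(y)\|+\sigma,$$
which yields (15). ∎

As a bound over all inputs, (15) with $w=0$ is optimal up to its logarithmic factors. To see this, let $N\ge m(n+1)$, and let the $i$th input be a single pulse of height $m^{-1/2}$ at time $(i-1)(n+1)$. Consider three families of models with zero initial state:

- static gains;
- filters with lags $1,\dots,n$ from all inputs to the first output;
- filters with lags $1,\dots,n$ from the first input to all outputs.

These models have order at most $n$ and gain $\sqrt m\|y\|$. Their outputs fill coordinate subspaces of dimensions $mp$, $nm$ and $np$. Let $\kappa$ be the largest of these dimensions, and suppose $K\ge\sigma\sqrt{m\kappa}$. Then the admissible outputs include a cube $[-\sigma,\sigma]^\kappa$.

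Under the uniform prior on this cube, every estimator has mean squared error at least a constant times $\sigma^2$ in each coordinate. Projecting the estimate onto the cube can only reduce the squared error, and bounds it by $4\sigma^2\kappa$. Hence every estimator has squared error at least $c\,\sigma^2(mp+n(m+p))$ with probability at least $c$, for an absolute constant $c>0$.

## V. Conclusions

We showed that, for any input, the order of a multivariable model of bounded gain can be read, up to logarithmic factors and a small error, from the rank of an isometric image of its output. A truncated SVD then solves the low-order identification problem within a polylogarithmic factor in the order and a small additive slack in the misfit. The factor is independent of the numbers of inputs and outputs. In the same coordinates, the reweighted nuclear norm heuristic has a closed form, and it is nearly minimax under white Gaussian output noise.

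The constants in our proofs are large, and we have not studied rounding errors or tested the method numerically. It remains open whether the factor can be made constant for all $m$ and $p$, and whether the dependence on the gain can be removed. It would also be useful to guarantee a stable model whenever a stable one of low order fits the data.

## Appendix

*Operation count.* The bases in (6) are computed from fine levels to coarse ones, as in [2]. On an arc with at most $d$ points, every function is a polynomial of degree less than $d$, so an orthonormal basis can be chosen point by point.

Fewer than $2N/d$ arcs have more than $d$ points. For such an arc $J$, express the monomial rows in the orthonormal bases of its two halves. This gives a matrix with at most $2(m+1)d$ rows and $(m+1)d$ columns. One full QR factorization yields orthonormal bases of the polynomials on $J$ and of $\mathcal W_J$, along with the coordinates needed at the next level. At level zero we use a basis of $\mathcal V_0$ in place of the monomials.

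Count the SVD of an $a\times b$ matrix as $O(ab\min(a,b))$ operations. Then factoring, transforming the data and computing the SVD cost $O((md)^3+p(md)^2)$ per arc. The total is
$$O\big((N+d)(m+p)m^2d^2\big),$$
which is linear in $N$ up to logarithmic factors.

To write down the model, we apply the explicit formulas of Lemma II.5 to at most $2N$ polynomial pieces. We then solve the linear equations of Lemma II.1 for the initial state. Both steps take polynomially many operations.
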